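# Stein's phenomenon in singular learning theory

Claude

*Autonomous unpublished manuscript*

In this paper we determine when Bayes estimation in a singular model can be improved for free. Watanabe [15, Chapter 6] showed that the Bayes generalization error at a true distribution $q$ is $\lambda/n+o(1/n)$, where the learning coefficient $\lambda$ replaces the value $d/2$ of a regular model with $d$ parameters. Can another estimator have a smaller coefficient at $q$ and, up to $o(1/n)$, no larger error anywhere in the model? For regular models the answer is yes exactly when $d\ge3$, which is Stein's phenomenon. We prove that in general the answer is yes exactly when
$$\lambda>1 .$$

Firstly, we construct the improvement. Let $p_n^*$ be the Bayes predictive distribution, $F_n^R$ the constant-order term of the stochastic complexity, and $Y_n$ the empirical process on the resolved parameter space. Apart from cutoffs, the estimator is
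$$\hat p_n=(1-S_n)\,p_n^*+S_n\,q,\qquad S_n=\frac{\lambda-1}{-F_n^R+b\log(1+\|Y_n\|^2)+c},$$
where $b,c$ are constants. This is the James–Stein formula, with $2\lambda$ as the dimension and the log evidence as half the squared length.

Secondly, we show that no improvement exists if $\lambda\le1$, however many parameters the model has. More precisely, suppose that an extra error $\epsilon/n$ is tolerated elsewhere. Then the largest possible saving at $q$ is $G(\epsilon)/n$, where, as $\epsilon\to0$,
$$G(\epsilon)=\epsilon^{\,1-\lambda+o(1)}\quad(\lambda<1),\qquad G(\epsilon)=\bigl(\log(1/\epsilon)\bigr)^{-1+o(1)}\quad(\lambda=1).$$

Lastly, we remove the need to choose $q$ in advance. Given a $d_0$-dimensional family of smaller machines, a single estimator can improve on Bayes estimation at almost every member of the family exactly when, almost everywhere on it,
$$\lambda>1+d_0/2 .$$

Historically, the normal location problem was settled by Stein and James [9, 12], and its asymptotic form goes back to Hájek [7]. For regular models, shrinkage toward a submodel is treated in [8] and predictive densities in [5, 10]. Bickel [3] studied the exchange between saving and extra error for one normal mean. Brown [4] related admissibility of generalized Bayes rules in finite dimension to recurrence of a diffusion. The closest result to ours is that of Tsukuma and Kubokawa [13], who found the threshold of three dimensions for the flat prior on a polyhedral convex cone. In a singular model the limiting prior is not flat, its cone need not be convex, and for neural networks the cone spans an infinite-dimensional space. Watanabe and Amari [17] and Nakajima and Watanabe [11] studied the shrinkage produced by Bayes and variational Bayes learning in particular singular models. Our question is whether singular Bayes estimation can itself be dominated.

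## 1 Standard form and limit experiment

Throughout, the inverse temperature is $\beta=1$, and $C$ denotes a constant that may change from line to line.

**Definition 1** (Standing condition) The parameter set $W\subset\mathbb R^d$ is compact, is the closure of its interior, and is defined by finitely many real analytic inequalities. The prior density is $\varphi=\varphi_1\varphi_2$, with $\varphi_1>0$ smooth and $\varphi_2\ge0$ real analytic. The densities $p_w=p(\cdot|w)$ have a common support, and $\log p(x|w)$ is holomorphic in $w$ on a complex neighborhood $W^{(C)}$ of $W$. The envelopes
$$M(x)=\sup_{w,w'\in W^{(C)}}|\log p(x|w)-\log p(x|w')|,\qquad Q(x)=\sup_{w\in W^{(C)}}|p(x|w)|$$
satisfy $\int(1+M^4)Q\,dx<\infty$. There is no open set on which $\varphi$ vanishes or $p_w$ is constant.

The fundamental conditions (I) and (II) of [15] then hold with index $4$ at every member of the model. Fix one member $q$, and put $K(w)=\mathrm{KL}(q\|p_w)$. Let $-\lambda$ be the largest pole of $\int K^z\varphi\,dw$ and $m$ its order. Define the statistic $F_n^R$ by
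$$-\log\int\prod_{i=1}^n\frac{p(X_i|w)}{q(X_i)}\,\varphi(w)\,dw=\lambda\log n-(m-1)\log\log n+F_n^R .$$
Here $q$ is a target chosen by the statistician. The independent samples $X_i$ may come from any $p_w$.

**Definition 2** (Gain and cost) An estimator is a sequence $\hat p=(\hat p_n)$ of probability densities depending measurably on $X_1,\dots,X_n$. With $E^w$ the expectation over samples from $p_w$, put
$$R_n(\hat p,w)=nE^w[\mathrm{KL}(p_w\|\hat p_n)],\qquad \Delta_n(\hat p,w)=R_n(p^*,w)-R_n(\hat p,w).$$
The *gain* of $\hat p$ at $p_w$ is $\liminf_n\Delta_n(\hat p,w)$. Its *cost* is
$$\limsup_{n\to\infty}\ \sup_{w\in W}\bigl(-\Delta_n(\hat p,w)\bigr).$$
Let $G(\epsilon)$ be the supremum of the gain at $q$ over estimators of cost at most $\epsilon$. A sequence $w_n$ is *local with limit $\theta$* if $nK(w_n)$ is bounded and $\sqrt n\log(p_{w_n}/q)\to\theta$ in $L^2(q)$.

**Remark 1** The cost is nonnegative, because $p^*$ minimizes the prior average of $R_n$. Since the supremum is taken before the limit, superefficiency of Hodges' type is charged in full.

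The following theorem collects what we need from [15].

**Theorem 1** (Standard form) *There exist a finite disjoint union $\mathcal M$ of cubes $[0,1]^d$ and an analytic surjection $g:\mathcal M\to W$ with the following properties.*

*(1) On each cube, $t=\sqrt{2K\circ g}$ is a monomial times a positive analytic function, and*
$$\log\frac{p(x|g(u))}{q(x)}=t(u)\,v(x,u),\qquad |\partial_u^\alpha v(x,u)|\le C_\alpha M(x),$$
*where $v$ is analytic in $u$ with values in $L^4(q)$. Moreover $\int vq\,dx=-t/2$, and $\int v^2q\,dx=1$ on $\mathcal M_0=\{t=0\}$.*

*(2) The prior lifts to a measure on $\mathcal M$. Let $\pi_n$ be its image under $u\mapsto(r,u)=(\sqrt n\,t(u),u)$, multiplied by $n^\lambda/(\log n)^{m-1}$. Then $\pi_n\{r\le x\}\le C(1+x)^{2\lambda}$, and $\pi_n$ converges vaguely to*
$$\pi=r^{2\lambda-1}dr\,\sigma(du),$$
*where $\sigma$ is a nonzero finite measure on $\mathcal M_0$.*

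*(3) For some $D_0$, every ball of radius $x\le1$ centered in $\operatorname{supp}\sigma$ has $\sigma$-measure at least $x^{D_0}/C$.*

*Proof of Theorem 1* Apply the construction of [15, Theorem 6.5] on a neighborhood of all of $W$, and split the coordinate cubes into orthants. Part (1) is [15, Theorems 6.1 and 6.3] with $v=-a/\sqrt2$, together with Cauchy's estimates. On cubes where $K>0$ it is immediate.

Form the partition of unity from the functions $\prod_j(1-u_j^2)_+$. The lifted prior is then $u^h\phi^*(u)du$, with $\phi^*$ continuous and $\phi^*\ge\prod_j(1-u_j)/C$. Part (2) is the monomial asymptotics of [15, Chapter 4] that underlies Theorem 6.7 there. In the notation of [15, Definition 6.8], $\sigma$ lives on the faces $u=(0,y)$ of the essential cubes. Its density is $y^\mu\phi^*(0,y)$ times a positive continuous function, with all $\mu_j>-1$. This gives (3). □

Let $\mathcal E$ be the $L^2$-Sobolev space on $\mathcal M$ of an integer order greater than $d/2+1$. Its norm $\|\cdot\|$ dominates a multiple of the $C^1$ norm. Put
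$$Y_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(v(X_i,u)+t(u)/2\bigr)\in\mathcal E .$$
With $r=\sqrt n\,t(u)$,
$$\prod_{i=1}^n\frac{p(X_i|g(u))}{q(X_i)}=\exp\bigl(rY_n(u)-r^2/2\bigr). \tag{1}$$

**Definition 3** (Limit experiment) Let $\mathcal H\subset L^2(q)$ be the space of functions of mean zero, with norm $|\cdot|$ and orthonormal basis $(e_j)$. Define the closed cone
$$\Gamma=\{r\,v(\cdot,u)\ ;\ r\ge0,\ u\in\mathcal M_0\}\subset\mathcal H$$
and the Hilbert–Schmidt operator $A:\mathcal H\to\mathcal E$ given by $(Af)(u)=\int f\,v(\cdot,u)\,q\,dx$. For $\theta\in\mathcal H$, let $P_\theta$ be the law of
$$Y=\sum_jy_jAe_j,$$
where the $y_j$ are independent $N((\theta,e_j),1)$ variables. For any $Y\in\mathcal E$, put
$$Z(Y)=\int e^{rY(u)-r^2/2}d\pi,\qquad \Phi=\log Z,\qquad \bar\theta(Y)=\langle r\,v(\cdot,u)\rangle,$$
where $\langle\ \rangle$ is the average under $e^{rY(u)-r^2/2}\pi/Z$. The risk of a rule $\delta:\mathcal E\to\mathcal H$ is $R(\delta,\theta)=\frac12E_\theta|\delta(Y)-\theta|^2$.

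**Remark 2** (1) The limits of local sequences are exactly the points of $\Gamma$. This follows from compactness of $\mathcal M$ and from the fact that $t$ is continuous and is positive inside each cube.

(2) For $\theta=rv(\cdot,u)\in\Gamma$, the number $rY(u)=\sum_jy_j(\theta,e_j)$ depends only on $\theta$, and we write it as $Y(\theta)$. Then $dP_\theta/dP_0=\exp(Y(\theta)-|\theta|^2/2)$.

**Theorem 2** (Passage to the limit) *(1) Under $q$, $F_n^R+\Phi(Y_n)\to0$ in probability. Let $S:\mathcal E\to[0,1]$ be continuous, and let $S_n\in[0,1]$ be statistics with $S_n-S(Y_n)\to0$ in probability under $q$. Then $\hat p_n=(1-S_n)p_n^*+S_nq$ satisfies*
$$R_n(\hat p,w_n)\to R((1-S)\bar\theta,\theta)$$
*for every local sequence with limit $\theta$.*

*(2) Let $\hat p$ be any estimator for which $R_n$ at $q$ is eventually bounded. Every subsequence has a further subsequence and a rule $\delta$ such that, along it,*
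$$\liminf R_n(\hat p,w_n)\ge R(\delta,\theta)$$
*for every local sequence with limit $\theta$.*

*Proof of Theorem 2* When studying a local sequence we may assume that $w_n=g(u_n)$ and that $(r_n,u_n)=(\sqrt n\,t(u_n),u_n)$ converges. Under $q$, $Y_n$ converges in law to $P_0$ by the central limit theorem in $\mathcal E$. By eq.(1) and Le Cam's lemmas [14], the samples from $p_{w_n}$ are contiguous to those from $q$, and under them $Y_n$ converges in law to $P_\theta$. Since $|p_{w_n}-q|\le Ct(u_n)MQ$, the mean of $Y_n$ is bounded. Hence $E^{w_n}\|Y_n\|^4$ is bounded.

(1) Suppose $Y_n\to Y$ in $\mathcal E$. By Theorem 1 (2), $e^{rY_n-r^2/2}\pi_n$ converges weakly to $e^{rY-r^2/2}\pi$, together with all moments in $r$. Its total mass is $e^{-F_n^R}$, which proves the first assertion.

If $a=\sup|Y_n|$, this mass is at least $e^{-a}/C$, and the weight is at most $e^{-a-r^2/8}$ for $r\ge4a+4$. Thus the posterior mean of $r^2$ is at most $C(1+\|Y_n\|^2)$.

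The function $k(a,a')=a\log(a/a')-a+a'$ is convex in $a'$ and is bounded by $\frac12\max(a,a')\log^2(a/a')$. Therefore any mixture $\hat p_n=\int p_{g(u)}d\mu_n$ satisfies
$$0\le n\,k(p_{w_n},\hat p_n)\le CM^2Q\Bigl(r_n^2+\int r^2d\mu_n\Bigr). \tag{2}$$
When $Y_n\to Y$ and $S_n\to S(Y)$, we have, pointwise in $x$,
$$\sqrt n(\hat p_n/q-1)\to(1-S)\bar\theta,\qquad \sqrt n(p_{w_n}/q-1)\to\theta .$$
Dominated convergence gives $n\,\mathrm{KL}(p_{w_n}\|\hat p_n)\to\frac12|(1-S)\bar\theta-\theta|^2$. So this convergence holds in law. By eq.(2) the loss is at most $C(1+\|Y_n\|^2)$, so it is uniformly integrable.

(2) Take the $e_j$ bounded, and put $\delta_{nj}=\sqrt n\int e_j(\hat p_n-q)dx$. By Pinsker's inequality, $\sqrt n\int|\hat p_n-q|dx$ is tight under $q$. Choose a subsequence along which $(Y_n,\delta_n)$ converges in law in $\mathcal E\times\mathbb R^{\mathbb N}$ to $(Y,\tilde\delta)$. By Le Cam's third lemma it also converges under each local sequence, and the conditional law of $\tilde\delta$ given $Y$ does not depend on $\theta$.

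For a finite combination $f$ of the $e_j$, apply
$$\mathrm{KL}(p\|\hat p)\ge\int\psi p\,dx-\int(e^\psi-1)\hat p\,dx$$
with $\psi=f/\sqrt n$. Since $\int f^2\hat p_n\,dx\to|f|^2$ in probability,
$$n\,\mathrm{KL}(p_{w_n}\|\hat p_n)\ge(f,\theta-\delta_n)-\tfrac12|f|^2+o_p(1).$$
Take the maximum over finitely many $f$, use Fatou's lemma, and exhaust a countable dense set of $f$. This gives $\liminf R_n\ge\frac12E_\theta|\tilde\delta-\theta|^2$. By Jensen's inequality, $\delta=E_0[\tilde\delta\,|\,Y]$ has the required property. □

## 2 Evidence and posterior mean

For a differentiable function $S$ on $\mathcal E$, let $DS(Y)$ be its derivative in the direction $A\bar\theta(Y)$. Differentiation under the integral gives
$$D\Phi=|\bar\theta|^2 . \tag{3}$$
The derivative in $r$ of $r^{2\lambda}e^{rY(u)-r^2/2}$ integrates to zero, so
$$\langle r^2\rangle-\langle rY(u)\rangle=2\lambda . \tag{4}$$
This is the relation between the two Gibbs errors in [15, Theorem 6.9]. Put $\rho=\max\{0,\max_{\operatorname{supp}\sigma}Y\}$. Since $\langle rY\rangle\le(\rho^2+\langle r^2\rangle)/2$,
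$$|\bar\theta|^2\le\langle r^2\rangle\le\rho^2+4\lambda\le C(1+\|Y\|^2). \tag{5}$$

**Theorem 3** (Risk identity) *Let $S$ be a bounded $C^1$ function on $\mathcal E$ whose derivative grows at most polynomially. For every $\theta\in\mathcal H$,*
$$R((1-S)\bar\theta,\theta)-R(\bar\theta,\theta)=E_\theta\Bigl[-2\lambda S-DS+\tfrac12S^2|\bar\theta|^2\Bigr]. \tag{6}$$

*Proof of Theorem 3* Write $\partial_j=\partial/\partial y_j$. Gaussian integration by parts, as in [12], gives
$$E_\theta[S\bar\theta_j(\bar\theta_j-\theta_j)]=E_\theta\bigl[S(\partial_j\bar\theta_j+\bar\theta_j^2-y_j\bar\theta_j)+\bar\theta_j\partial_jS\bigr]. \tag{7}$$
Here $\partial_j\bar\theta_j+\bar\theta_j^2=\langle r^2(v,e_j)^2\rangle$, and these terms sum to $\langle r^2\rangle$. Also $\sum_jy_j\bar\theta_j=\langle rY(u)\rangle$. We may sum under the expectation, by eq.(5) and because the series for $Y$ converges in every $L^p(\mathcal E)$. By eq.(4),
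$$E_\theta[S(\bar\theta,\bar\theta-\theta)]=E_\theta[2\lambda S+DS].$$
Expanding the square in the risk gives eq.(6). □

Put $x_0=4\lambda+4$.

**Theorem 4** (Evidence inequality) *There exist $b,c>0$ such that*
$$\Psi(Y)=\Phi(Y)+b\log(1+\|Y\|^2)+c$$
*satisfies, for every $Y\in\mathcal E$,*
$$\Psi\ge x_0+\log(1+\|Y\|^2),\qquad|\bar\theta|^2\le2\Psi,\qquad D\Psi\le2\Psi-2 . \tag{8}$$

*Proof of Theorem 4* Let $u^*$ maximize $Y$ on $\operatorname{supp}\sigma$, and put $N=1+\sup|Y|+\sup|\nabla Y|$. Consider the region
$$\rho\le r\le\rho+N^{-1},\qquad|u-u^*|\le N^{-2}.$$
There $r\le N$, so $r|Y(u)-Y(u^*)|\le1$. Both when $\rho>0$ and when $\rho=0$, it follows that $rY(u)-r^2/2\ge\rho^2/2-3$. By Theorem 1 (3), the $\pi$-measure of the region is at least a constant times a fixed negative power of $N$. Together with eq.(5), this gives a constant $b_0\ge0$ such that
$$\Phi\ge\tfrac12|\bar\theta|^2-b_0\log(1+\|Y\|^2)-C .$$
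Take $b=b_0+1$. By eq.(5),
$$\bigl|D\|Y\|^2\bigr|\le2\|Y\|\,\|A\bar\theta\|\le C(1+\|Y\|^2). \tag{9}$$
Hence $D\Psi\le|\bar\theta|^2+Cb$ by eq.(3). All three inequalities hold once $c$ is large. □

**Remark 3** The classical denominator $|\bar\theta|^2$ cannot be handled in this way. Its derivative $D|\bar\theta|^2$ involves the posterior covariance, which is large when the posterior is divided between distant branches of $\Gamma$. Equation (3) contains no such term.

## 3 Shrinkage toward one distribution

We state the two main theorems, prepare three lemmas, and then give the proofs.

### 3.1 Threshold and rate of exchange

**Definition 4** (Shrinkage estimator) Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $s:[x_0,\infty)\to[0,1]$ and $L_n\ge1$, put
$$\Psi_n=\max\{x_0,\ -F_n^R+b\log(1+\|Y_n\|^2)+c\},$$
$$S_n=s(\Psi_n)\,\chi(\|Y_n\|^2/L_n),\qquad\hat p_n=(1-S_n)p_n^*+S_nq . \tag{10}$$

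**Main Theorem 1** (Stein's phenomenon) *Assume $\lambda>1$. Let $s(x)=(\lambda-1)/x$, and let $L_n\to\infty$ sufficiently slowly. Then the estimator (10) has cost zero, and every local sequence with limit $\theta$ satisfies*
$$\lim_{n\to\infty}\Delta_n(\hat p,w_n)\ge(\lambda-1)^2E_\theta[1/\Psi]>0 .$$
*In particular, $G(0)>0$.*

For $0<\lambda\le1$ and $0<\epsilon<1$, define
$$\gamma_\lambda(\epsilon)=\epsilon^{1-\lambda}\quad(\lambda<1),\qquad\gamma_1(\epsilon)=1/\log(1/\epsilon).$$

**Main Theorem 2** (Admissibility and rate of exchange) *Assume $\lambda\le1$.*

*(1) If $\hat p$ has cost zero, then $\Delta_n(\hat p,w_n)\to0$ for every local sequence. In particular, $G(0)=0$.*

*(2) For all sufficiently small $\epsilon>0$,*
$$\gamma_\lambda(\epsilon)/C\le G(\epsilon)\le C\gamma_\lambda(\epsilon)\log^4\bigl(1/\gamma_\lambda(\epsilon)\bigr).$$

**Remark 4** In the following examples $W$ is a ball centered at the origin, the prior is smooth and positive, the noise is standard normal, and $q=p_0$.

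(1) Consider the network $\sum_{j=1}^Ha_j\tanh(b_jx)$ with $x$ uniform on $[-1,1]$. By [1], $\lambda=(H+i^2+i)/(4i+2)$, where $i=\lfloor\sqrt H\rfloor$. For $H=1,\dots,5$ the values are
$$\tfrac12,\quad\tfrac23,\quad\tfrac56,\quad1,\quad\tfrac{11}{10}.$$
Thus Stein's phenomenon at the zero function begins with five hidden units.

(2) Consider rank-one linear regression with $N_1$ bounded nondegenerate inputs and $N_2$ outputs. Here $\lambda=\min(N_1,N_2)/2$. With two inputs, no free improvement at zero exists for any number of outputs.

(3) The normal model with mean $|w|^2$, $w\in\mathbb R^d$, has $\lambda=d/4$. Its distributions form a one-dimensional family, yet a free improvement exists for $d\ge5$.

### 3.2 Basic lemmas

Put $Js(x)=-2\lambda s(x)-2xs'(x)+xs(x)^2$.

**Lemma 1** *Let $s:[x_0,\infty)\to[0,1]$ be nonincreasing and $C^1$, with bounded derivative and $s(\infty)=0$. Suppose $Js\le\epsilon$, where $\epsilon\ge0$. If $L_n\to\infty$ sufficiently slowly, the estimator (10) has cost at most $\epsilon$, and every local sequence with limit $\theta$ satisfies*
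$$\lim_n\Delta_n(\hat p,w_n)\ge E_\theta\bigl[-Js(\Psi)+2|s'(\Psi)|\bigr]. \tag{11}$$

*Proof of Lemma 1* For any $L_n\to\infty$, Theorem 2 (1) applies with $S=s(\Psi)$. By eq.(8), the integrand in eq.(6) is at most $Js(\Psi)+2s'(\Psi)$. This proves eq.(11).

To bound the cost, first keep $L_n=L$ fixed. Every sequence $w_n$ has a subsequence that either is local or satisfies $r_n=\sqrt{2nK(w_n)}\to\infty$.

In the local case, use $S=s(\Psi)\chi(\|Y\|^2/L)$. By eqs.(8) and (9), the integrand in eq.(6) is at most
$$\chi\,Js(\Psi)+Cs(\Psi)\mathbf 1\{\|Y\|^2\ge L\}\le\epsilon+Cs(x_0+\log L). \tag{12}$$

In the other case, convexity and eq.(2) bound the excess loss by
$$S_n\,n\,\mathrm{KL}(p_{w_n}\|q)\le Cr_n^2\,\mathbf 1\{\|Y_n\|^2\le2L\}.$$
On this event the likelihood ratio (1) is at most $\exp(C\sqrt L\,r_n-r_n^2/2)$. The same number therefore bounds the probability of the event under $p_{w_n}$. Hence $\limsup(-\Delta_n)\le0$.

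The cost for fixed $L$ is thus at most $\epsilon+Cs(x_0+\log L)$, which tends to $\epsilon$. A diagonal choice of $L_n$ completes the proof. □

**Lemma 2** *There exist a rule $\hat\theta$ and a function $B$, with all moments finite under $P_0$, such that for every $\theta\in\Gamma$,*
$$|\hat\theta(Y)-\theta|\le2B(Y-A\theta)\qquad P_\theta\text{-almost surely}.$$

*Proof of Lemma 2* Define
$$B(Y)=\sup\Bigl\{\frac{|Y(\theta)-Y(\theta')|}{|\theta-\theta'|}\ ;\ \theta,\theta'\in\Gamma,\ \theta\ne\theta'\Bigr\}.$$
The set $\mathcal M_0$ is a finite union of faces. Every difference $\theta-\theta'$ is a multiple of
$$V=a\,v(\cdot,u)-(1-a)\,v(\cdot,u'),$$
where $a\in[0,1]$ and $u,u'$ range over two such faces. Apply resolution of singularities to the analytic function $|V|^2$. In finitely many compact charts it becomes $z^{2k}$ times a positive analytic function.

In such a chart $|V|\le C|z^k|$. So the Taylor coefficient of $z^\alpha$ in $V$ vanishes unless $\alpha\ge k$, and $V/z^k$ is a nonvanishing analytic function with values in $\mathcal H$. The normalized differences therefore lie in finitely many Lipschitz images of cubes. By Dudley's entropy bound and Gaussian concentration, $B$ has all moments.

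Let $\hat\theta$ be a measurable maximizer of $Y(\theta')-|\theta'|^2/2$ over $\Gamma$. Comparing its value with the value at $\theta$ gives $\frac12|\hat\theta-\theta|^2\le B(Y-A\theta)|\hat\theta-\theta|$. □

The next lemma is a quantitative form of Blyth's method, using Eaton's symmetrization [6]. We allow a general homogeneous prior for use in Section 4.

**Lemma 3** *Let $0<\Lambda\le1$. Let $\Pi$ be the image of $r^{2\Lambda-1}dr\,\sigma'(dv)$ under $(r,v)\mapsto rv$, where $\sigma'$ is a nonzero finite measure on the unit vectors of $\Gamma$. Let $\bar\theta_\Pi$ be its posterior mean. Suppose*
$$R(\delta,\theta)\le R(\bar\theta_\Pi,\theta)+\epsilon\qquad(\theta\in\operatorname{supp}\Pi).$$
*If $\epsilon>0$ is small and $\gamma=\gamma_\Lambda(\epsilon)$, then*
$$\int_{|\theta|\le1}E_\theta|\delta-\bar\theta_\Pi|^2d\Pi\le C\gamma,\qquad R(\bar\theta_\Pi,0)-R(\delta,0)\le C\gamma\log^4(1/\gamma),$$
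*where $C$ does not depend on $\delta$ or $\epsilon$.*

*Proof of Lemma 3* In this proof $Z$ and $\langle\ \rangle$ refer to $\Pi$. Put
$$\eta=\delta-\bar\theta_\Pi,\qquad U(\theta)=\epsilon+E_\theta[(\eta,\theta-\bar\theta_\Pi)].$$
The hypothesis says that $\frac12E_\theta|\eta|^2\le U(\theta)$. Equation (5) holds for $\Pi$ as well, so $E_\theta|\eta|^2\le C(1+|\theta|^2)$.

*Step 1: a weighted average.* Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, compactly supported, and equal to $1$ on $[0,1]$. Write $\psi_\theta=\psi(|\theta|)$ and $I=\int U\psi_\theta^2\,d\Pi$. By Fubini's theorem,
$$E_0[Z\langle\psi_\theta^2\rangle|\eta|^2]\le2I,\qquad I=\epsilon\int\psi_\theta^2d\Pi+E_0\bigl[Z\bigl(\eta,\langle\psi_\theta^2(\theta-\bar\theta_\Pi)\rangle\bigr)\bigr].$$
For independent posterior draws $\theta,\theta'$, the Cauchy–Schwarz inequality gives
$$\bigl|\langle\psi_\theta^2(\theta-\bar\theta_\Pi)\rangle\bigr|^2=\tfrac14\bigl|\langle(\psi_\theta^2-\psi_{\theta'}^2)(\theta-\theta')\rangle\bigr|^2\le\langle\psi_\theta^2\rangle\,\langle(\psi_\theta-\psi_{\theta'})^2|\theta-\theta'|^2\rangle .$$
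Put $\mathcal D=E_0[Z\langle(\psi_\theta-\psi_{\theta'})^2|\theta-\theta'|^2\rangle]$. Then $I\le\epsilon\int\psi_\theta^2d\Pi+\sqrt{2I\mathcal D}$, and so
$$I\le2\epsilon\int\psi_\theta^2d\Pi+2\mathcal D . \tag{13}$$

*Step 2: reduction to the radius.* The measure on $(Y,\theta,\theta')$ defining $\mathcal D$ is symmetric in $\theta,\theta'$, and its $(\theta,Y)$ marginal is $\Pi(d\theta)P_\theta(dY)$. At the price of a factor $2$, we may restrict it to $|\theta'-\hat\theta|\le|\theta-\hat\theta|$. By Lemma 2, on this set
$$|\theta-\theta'|\le a:=4B(Y-A\theta),$$
and the law of $a$ does not depend on $\theta$. With $r=|\theta|$,
$$(\psi_\theta-\psi_{\theta'})^2\le a\int_{|x-r|\le a}\psi'(x)^2dx .$$
For $x\ge1$, considering $a\le x/2$ and $a>x/2$ separately gives
$$\int_{r\ge0,\ |r-x|\le a}r^{2\Lambda-1}dr\le C(1+a)^2x^{2\Lambda-1}.$$
Since $a$ has all moments,
$$\mathcal D\le C\int_1^\infty\psi'(x)^2x^{2\Lambda-1}dx .$$
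Let $\psi$ decrease from $1$ to $0$ on $[1,\epsilon^{-1/2}]$, linearly in $x$ if $\Lambda<1$ and linearly in $\log x$ if $\Lambda=1$. Then eq.(13) gives $I\le C\gamma$, which proves the first assertion.

*Step 3: the value at the origin.* The function $f(r)=\int U(rv)\sigma'(dv)$ is nonnegative for $r\ge0$, and $\int_0^1f\,r^{2\Lambda-1}dr\le C\gamma$. The formula
$$U(zv)=\epsilon+E_0\bigl[\{z(\eta,v)-(\eta,\bar\theta_\Pi)\}\,e^{zY(v)-z^2/2}\bigr]$$
extends $f$ to an entire function bounded by $C$ on $|z|\le3$. Its Taylor polynomial $P$ of degree $k$ at zero thus satisfies $|f-P|\le Ce^{-k}$ on $[0,1]$.

By Markov's inequality for polynomials, $|P|$ is at least half its maximum over $[0,1]$ on an interval of length $1/(4k^2)$. Since $r^{2\Lambda-1}\ge r$ on $[0,1]$,
$$f(0)=P(0)\le64k^4\int_0^1|P|\,r^{2\Lambda-1}dr\le Ck^4(\gamma+e^{-k}).$$
Take $k=\lceil\log(1/\gamma)\rceil$. The second assertion follows because $R(\bar\theta_\Pi,0)-R(\delta,0)\le U(0)$. □

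### 3.3 Proof of the theorems

*Proof of Main Theorem 1* For $s(x)=(\lambda-1)/x$ we have $Js=-(\lambda-1)^2/x$. Apply Lemma 1 with $\epsilon=0$. □

*Proof of Main Theorem 2* Let $\hat p$ have cost at most $\epsilon$. By Theorem 2 and Remark 2, every rule $\delta$ obtained from $\hat p$ satisfies $R(\delta,\theta)\le R(\bar\theta,\theta)+\epsilon$ on $\Gamma$. Lemma 3, with $\Pi$ the image of $\pi$, gives the upper bound in (2).

If the cost is zero, the lemma applies for every small $\epsilon$. Then $\delta=\bar\theta$ almost surely, because the measures $P_\theta$ are equivalent. Theorem 2 gives $\limsup\Delta_n(\hat p,w_n)\le0$, and cost zero gives $\liminf\Delta_n(\hat p,w_n)\ge0$. This proves (1).

For the lower bound, let $0<\epsilon\le1$ and put
$$f(x)=\int_0^\infty z^{-\lambda}e^{-x/z-\epsilon z/4}dz,\qquad s=-2f'/f .$$
Integration by parts gives $xf''+\lambda f'=\epsilon f/4$, which is equivalent to $Js=\epsilon$. Since $f$ is decreasing and log-convex, $s>0$ and $s'\le0$. Hence $xs^2-2\lambda s\le\epsilon$, and so
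$$s(x)\le2\lambda/x+\sqrt{\epsilon/x}\le1\qquad(x\ge x_0).$$
The equation $Js=\epsilon$ also shows that $s'$ is bounded. Lemma 1 therefore gives
$$G(\epsilon)\ge2E_0|s'(\Psi)|-\epsilon .$$
Choose $x_1$ with $P_0(\Psi\le x_1)\ge1/2$. As $\epsilon\to0$, uniformly on $[x_0,x_1]$, the functions $-f'$, $f''$ and $\gamma_\lambda(\epsilon)f$ converge to finite positive limits. On this interval, for small $\epsilon$,
$$|s'|=2f''/f-2(f'/f)^2\ge\gamma_\lambda(\epsilon)/C .$$
Since $\epsilon=o(\gamma_\lambda(\epsilon))$, the lower bound follows. □

## 4 Shrinkage toward a smaller model

Singular distributions usually come in families, such as all networks with fewer hidden units. We now seek a gain throughout such a family.

**Definition 5** (Regular submodel) Let $T\subset\mathbb R^{d_0}$ be open and let $\tau\mapsto w(\tau)\in W$ be real analytic. Assume that the densities $q_\tau=p_{w(\tau)}$ are distinct and have positive definite Fisher information in $\tau$. Let $\lambda(\tau)$ be the learning coefficient of the full model at $q_\tau$.

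**Main Theorem 3** *There is an open set $T^\circ\subset T$ of full Lebesgue measure, on which $\lambda(\tau)$ is locally constant, such that the following hold.*

*(1) A single estimator of cost zero has positive gain at every $q_\tau$ with $\tau\in T^\circ$ and $\lambda(\tau)>1+d_0/2$.*

*(2) Every estimator of cost zero has gain zero at $q_\tau$ for almost every $\tau$ with $\lambda(\tau)\le1+d_0/2$.*

A subscript $\tau$ indicates an object constructed with $q=q_\tau$.

**Lemma 4** *There is an open set $T^\circ$ of full measure, each point of which is the center of a closed ball $T_0\subset T^\circ$ with the following properties.*

*(1) Theorems 1 and 4 hold for all $\tau\in T_0$ with the same cubes, $\lambda$, $m$ and constants. All derivatives of $v_\tau$ in $(\tau,u)$ are bounded by multiples of $M$. If $\tau_n\to\tau$, then $\pi_{n,\tau_n}\to\pi_\tau$, and Theorem 2 holds with $q_{\tau_n}$ in place of $q$ and with the limit experiment of $q_\tau$.*

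*(2) Fix an interior point $\tau$, and let $\mathcal H_0$ be the span of the scores of the submodel. The image $\Pi$ of $\pi$ in $\mathcal H$ is the product of Lebesgue measure on $\mathcal H_0$ and a measure $\Pi^\perp$ on $\mathcal H_0^\perp$. The latter is homogeneous of degree $2\Lambda$, where $\Lambda=\lambda-d_0/2\ge0$. If $y_0$ is the $\mathcal H_0$ component of $(y_j)$ and $Y^\perp=Y-Ay_0$, then*
$$\bar\theta(Y)=y_0+\bar\theta(Y^\perp), \tag{14}$$
*and $\bar\theta(Y^\perp)$ is the posterior mean for $\Pi^\perp$.*

*Proof of Lemma 4* (1) The function $\mathrm{KL}(q_\tau\|p_w)$ is analytic in $(\tau,w)$. Resolve its product with $\varphi_2$ and the functions defining $W$, jointly in $(\tau,w)$. Project the resolved manifold, and each intersection of components of the divisor, to $T$. By Sard's theorem and properness, the critical points lying over $W$ have values in a closed null set. Let $T^\circ$ be its complement.

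Over $T^\circ$, the functions $\tau$ and the local equations of the divisor extend to coordinates $(\tau,u)$. Finitely many such charts cover the preimage of $T_0\times W$ when $T_0$ is small. In them all exponents are independent of $\tau$, $v_\tau$ is analytic in $(\tau,u)$, and $\phi^*$ is jointly continuous. This gives the uniform bounds and the convergence of $\pi_{n,\tau_n}$. The proof of Theorem 2 then applies with the central limit theorem for triangular arrays, whose hypotheses follow from the common envelopes $M$ and $Q$.

(2) For $\tau_n=\tau+z/\sqrt n$,
$$\sqrt n\log\frac{p_w}{q_\tau}=\sqrt n\log\frac{p_w}{q_{\tau_n}}+\sqrt n\log\frac{q_{\tau_n}}{q_\tau}.$$
Consider the image of the rescaled prior under the left side, and under the first term on the right. By (1), both converge to $\Pi$ against bounded uniformly continuous functions of bounded support in $L^2(q_\tau)$. The last term tends to $z\cdot\nabla_\tau\log q_\tau$.

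Thus $\Pi$ is invariant under translations by $\mathcal H_0$, and so it is a product as stated. Its degree is $2\lambda$, so $\Pi^\perp$ has degree $2\Lambda$. Finiteness on bounded sets forces $\Lambda\ge0$. The posterior factorizes in the same way, which gives eq.(14). □

*Proof of Main Theorem 3* (1) First work on one ball $T_0$ with $\Lambda>1$. Let $\hat\tau$ maximize the likelihood over $T_0$, and let $\omega:T_0\to[0,1]$ be continuous and zero on the boundary. With $L$ fixed and large, put
$$S_n=\omega(\hat\tau)\,\frac{\Lambda-1}{\Psi_{n,\hat\tau}}\,\chi\Bigl(\frac{\|Y_{n,\hat\tau}\|^2}{L}\Bigr)\,\mathbf 1\Bigl\{\frac1n\sum_iM(X_i)\le1+\int MQ\,dx\Bigr\},$$
$$\hat p_n=(1-S_n)p_n^*+S_nq_{\hat\tau}.$$
The indicator tends to $1$ in probability, uniformly in $w$. By convexity, the excess loss is at most $S_nV_n$, where
$$V_n=n\,\mathrm{KL}(p_w\|q_{\hat\tau})\,\mathbf 1\{S_n>0\}.$$

To control $V_n$, take a grid $(\tau^i)$ in $T_0$ of spacing $n^{-1/2}$, and put $r_i^2=2n\,\mathrm{KL}(q_{\tau^i}\|p_w)$. Suppose that $S_n>0$ and that $\tau^i$ is the grid point nearest to $\hat\tau$. The derivative bounds and the indicator give $\|Y_{n,\tau^i}\|\le C_L$, and eq.(2) gives $V_n\le C(1+r_i^2)$. By eq.(1), this event has probability at most $\exp(CC_Lr_i-r_i^2/2)$ under $p_w$.

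The Hellinger distance on $T_0$ is at least a multiple of the Euclidean distance. By the triangle inequality through $p_w$, at most $C(1+x)^{d_0}$ grid points have $r_i\le x$. Summing over the grid shows that $V_n$ is uniformly integrable, uniformly in $w$. It also shows that $E^{w_n}V_n\to0$ whenever $\min_ir_i\to\infty$.

It remains to consider $w_n$ local with respect to some $\tau_n\to\tau$. If $\tau$ is on the boundary, then $S_n\to0$ in probability, so $E^{w_n}[S_nV_n]\to0$.

Suppose that $\tau$ is interior. The usual expansion of the regular maximum likelihood estimator gives $\sqrt n\log(q_{\hat\tau}/q_{\tau_n})\to y_0$, jointly in law with $Y_{n,\tau_n}\to Y$. The empirical process of $v_{\tau'}$, centered under $q_{\tau_n}$, is asymptotically equicontinuous in $\tau'$ by the Sobolev bound in $(\tau',u)$. Changing its centering to $q_{\hat\tau}$ subtracts $Ay_0$ in the limit. Hence
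$$Y_{n,\hat\tau}\to Y^\perp,\qquad\Psi_{n,\hat\tau}\to\Psi(Y^\perp).$$
As in Theorem 2, the excess loss converges in law to that of the rule $y_0+(1-S)\bar\theta(Y^\perp)$, where
$$S=\omega(\tau)(\Lambda-1)\,\chi(\|Y^\perp\|^2/L)/\Psi(Y^\perp).$$

Choose $e_1,\dots,e_{d_0}$ in $\mathcal H_0$. By eq.(14), $\partial_j\bar\theta_j+\bar\theta_j^2-y_j\bar\theta_j=1$ for $j\le d_0$. Summing eq.(7) over $j>d_0$ therefore gives eq.(6) at $Y^\perp$, with $\Lambda$ in place of $\lambda$. The calculation in eq.(12) and the uniform integrability of $V_n$ now yield
$$\limsup_n\bigl(-\Delta_n(\hat p,w_n)\bigr)\le-\omega(\tau)(\Lambda-1)^2E_\theta\Bigl[\frac{\chi(\|Y^\perp\|^2/L)}{\Psi(Y^\perp)}\Bigr]+\frac C{\log L}.$$
At $\theta=0$ the expectation has a positive lower bound, uniformly in $\tau$ and large $L$, since $\Psi(Y)\le C(1+\|Y\|^2)$ and $E_0\|Y^\perp\|^2\le C$. The displayed bound holds along arbitrary sequences. So a diagonal choice $L=L_n$ gives cost zero and positive gain wherever $\omega>0$.

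Finally, cover $\{\tau\in T^\circ;\lambda(\tau)>1+d_0/2\}$ by countably many sets $\{\omega_j>0\}$, with corresponding estimators $\hat p^{(j)}$. By convexity of the loss,
$$\sum_{j=1}^{j_n}2^{-j}\hat p_n^{(j)}+2^{-j_n}p_n^*$$
has the required properties if $j_n\to\infty$ sufficiently slowly.

(2) Work on a ball $T_0$ with $\Lambda\le1$, and write $\Delta_n(\tau)=\Delta_n(\hat p,w(\tau))$. By the cost assumption and Lemma 4, $-o(1)\le\Delta_n\le C$ uniformly on $T_0$. By Fatou's lemma it suffices to prove $\int_{T_0}\Delta_n\,d\tau\to0$.

If this fails, a subsequence has a weak-$*$ limit $\Delta$ with an interior Lebesgue point $\tau$ at which $\Delta(\tau)>0$. Fix $a>0$. Average $\Delta_n(\,\cdot+z/\sqrt n)$ over those $z$ for which $\ell=z\cdot\nabla_\tau\log q_\tau$ satisfies $|\ell|\le a$. These averages have the same weak-$*$ limit in the interior. Hence there are $\tau_n\to\tau$ at which their lower limit is at least $\Delta(\tau)$.

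Theorem 2 at $q_{\tau_n}$ and Fatou's lemma give a rule $\delta$ such that
$$R(\delta,\cdot)\le R(\bar\theta,\cdot)\ \text{ on }\Gamma,\qquad\operatorname*{av}_{|\ell|\le a}\bigl[R(\bar\theta,\ell)-R(\delta,\ell)\bigr]\ge\Delta(\tau),$$
where av denotes the uniform average over the ball in $\mathcal H_0$.

Define $\delta'(Y^\perp)$ by averaging the $\mathcal H_0^\perp$ component of $\delta(Y^\perp+Ay_0)$ over $y_0\sim N(\ell,I)$ and over $|\ell|\le a$. The Bayes risk for a normal mean with the uniform prior on this ball is $d_0/2-\epsilon_a$, where $\epsilon_a\to0$ as $a\to\infty$. By Jensen's inequality and eq.(14), for $\theta\in\operatorname{supp}\Pi^\perp$,
$$\operatorname*{av}_{|\ell|\le a}R(\delta,\theta+\ell)\ge\frac{d_0}2-\epsilon_a+R(\delta',\theta),\qquad R(\bar\theta,\theta+\ell)=\frac{d_0}2+R(\bar\theta_{\Pi^\perp},\theta).$$
Since $\theta+\ell\in\operatorname{supp}\Pi\subset\Gamma$, the risk of $\delta'$ exceeds that of $\bar\theta_{\Pi^\perp}$ by at most $\epsilon_a$ on $\operatorname{supp}\Pi^\perp$. At the origin it is smaller by at least $\Delta(\tau)-\epsilon_a$.

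If $0<\Lambda\le1$, this contradicts Lemma 3 for large $a$. If $\Lambda=0$, then $\Pi^\perp$ is a point mass at zero and $R(\bar\theta_{\Pi^\perp},0)=0$, which is again a contradiction. □

**Remark 5** (1) Consider reduced rank regression with $N_1$ bounded nondegenerate inputs, $N_2$ outputs, $k+1$ hidden units and a positive prior. Let the true matrix have rank $k<\min(N_1,N_2)$, and let it be realized by an interior parameter whose extra unit vanishes. Such matrices form a family of dimension $d_0=k(N_1+N_2-k)$, and [2] gives
$$\lambda-d_0/2=(\min(N_1,N_2)-k)/2 .$$
A free improvement at almost every such matrix therefore exists exactly when $\min(N_1,N_2)\ge k+3$. The sizes $N_1=N_2=6$, $k=3$ used in the experiment of [16] meet this condition, with $\lambda=15$ and $1+d_0/2=14.5$.

(2) The thresholds and the exponent depend only on $\lambda$ and $d_0$, but the constants $b,c$ and the size of our gain depend on the model. We have not determined $G(0)$ for $\lambda>1$, the exact logarithmic factor in Main Theorem 2, or the thresholds for $\beta\ne1$.
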